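# RNNs can generate tokenized hierarchical languages with near-optimal memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks generate Dyck-$(k,m)$, brackets of $k$ types nested to depth at most $m$, with an optimal $\Theta(m\log k)$ bits of memory, provided they read one bracket per step. Language models read tokens, and one token can push and pop many brackets. We ask whether optimal memory survives tokenization. The known stack construction grows to $\Theta(m^2\log k)$ hidden units. We prove that, whatever tokens are added to the alphabet, a Simple RNN needs only $O(m\log k\cdot\log^4(m\log k))$ one-bit units. Alternatively, $O(m)$ units of $O(\log mk)$ bits suffice, which is optimal for $k\ge m$. These networks store the Fourier transform of the stack. Some distributed code is unavoidable: giving each stack slot its own units can require $\Omega(m^2\log k/\log m)$ fixed-precision units, even in an LSTM. Finally, we exhibit a closely related language whose cost rises under tokenization from $O(m)$ units to $\Omega(2^{m/2})$.

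## 1 Introduction

Hewitt et al. (2020) gave a theoretical account of the syntactic ability of recurrent neural networks (RNNs). They showed that a Simple RNN can keep a bounded stack in $O(m\log k)$ hidden units, and that no model can do asymptotically better. Their network has only one recurrent matrix, so it computes both the pushed stack and the popped stack and lets the input erase one of them. This costs a factor of two.

The factor is two because a single bracket moves the stack in one of two ways. A token containing several brackets can move it in up to $2m+1$ ways, and the same method then takes $\Theta(m^2\log k)$ units. Yet the information to be remembered has not changed. *Is the memory optimality of RNNs an artifact of reading one bracket at a time?*

We prove that it is not, up to a polylogarithmic factor at fixed precision and up to a constant factor when precision may grow. The key observation is that close brackets name what they remove. A token therefore acts on the stack as a shift followed by the addition of a known vector, and the Fourier transform diagonalizes all shifts simultaneously. The work lies in running this recurrence forever at finite precision, with one layer of computation per token.

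Two lower bounds complement the constructions. First, the familiar layout of a neural stack, with one group of units per slot, does not survive tokenization: it has a nearly quadratic cost. Second, there is no general reason for tokenization to be cheap. If close brackets need not match in type and one bit of finite control is added, it can have an exponential cost.

### 1.1 Motivating multi-bracket tokens

Subword vocabularies merge frequent character sequences. In code and mathematics these include strings like `))`, `]);` and `}{`. Natural language behaves similarly, since one word may complete several constituents and begin several more. A model that emits such a token must check all of its brackets with one linear readout, and then apply all of them in one recurrent step.

## 2 Related Work

The closest work is that of Hewitt et al. (2020) and its generalization by Svete et al. (2024). The latter represents bounded stacks with several kinds of affine update, using one copy of the stack per kind. We show that this multiplicative cost is avoidable for the updates that tokens induce. Yao et al. (2021) and Sarrof et al. (2024) give constructions for Dyck-$(k,m)$ with Transformers and two-layer state space models, again reading one bracket per step. Theoretical studies of tokenization have examined prediction loss and effective context (Rajaraman et al., 2024; Jafari Fesharaki et al., 2026). We know of none that bounds the recurrent memory needed for tokenized hierarchical languages.

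Several of our tools are borrowed. Storing a stack by circular convolution, with a clean-up step to remove noise, is an idea of Plate (1995). His codes are random and his retrieval is approximate, whereas we need correctness on every string of every length. Storing a stack in the digits of one number goes back to Siegelmann and Sontag (1992). We also use look-ahead pipelining from recursive filters (Parhi and Messerschmitt, 1989), digit extraction by threshold gates (see Siu et al., 1995), and multiplication by finite differences (Lin et al., 2017). Our first lower bound counts subfunctions in the manner of Nechiporuk (1966). The second is a form of the softmax bottleneck (Yang et al., 2018) and follows from a theorem of Forster (2002).

## 3 Preliminaries and definitions

### 3.1 Tokenized languages

Let $k\ge2$ and $\Sigma=\{\langle_i,\rangle_i\}_{i\in[k]}$. Dyck-$(k,m)$ consists of the well-nested strings of depth at most $m$, each followed by the end symbol $\omega$. Logarithms are in base two.

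**Definition 1 (tokenized language).** For a language $\mathcal L$ and a finite set $\mathcal T$ of nonempty strings, $\mathcal L[\mathcal T]$ is the set of sequences $w_1,\dots,w_T,\omega$ with $w_t\in\mathcal T$ whose concatenation is in $\mathcal L$. We call $\mathcal T$ a *vocabulary* if every token sequence spelling a prefix of a string in $\mathcal L$ extends to a member of $\mathcal L[\mathcal T]$.

Every $\mathcal T$ containing the single symbols is a vocabulary. For Dyck-$(k,m)$, so is the set of all strings of a fixed even length. A token sequence is a *valid prefix* if it extends to a member of $\mathcal L[\mathcal T]$. A token, or $\omega$, is *allowed* after it if it can come next in such a member.

A token $w$ is *live* if it occurs in a valid prefix. Cancelling the matched pairs inside a live token leaves $j(w)$ close brackets followed by $a(w)$ open brackets. Let $\Delta(w)=a(w)-j(w)$. Let $\pi(w)$ be the largest excess of open over close brackets in a prefix of $w$, including the empty prefix. At stack depth $n$, a live token is allowed exactly when

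$$\text{its } j(w) \text{ close brackets match the top } j(w) \text{ stack elements, and } n+\pi(w)\le m. \tag{1}$$

The *reach* of $\mathcal T$ is the least $r\ge1$ with $j(w),a(w)\le r$ for all live $w$. It is at most $m$, and at most the length of the longest token.

### 3.2 Recurrent neural networks

**Definition 2 (Simple RNN).** A Simple RNN with $d$ units of $p$ bits computes

$$h_0=\mathbf 0,\qquad h_t=\rho\big(\sigma(Wh_{t-1}+Ux_t+b)\big),\qquad w_{t+1}\sim\mathrm{softmax}(Vh_t+b_v).$$

Here $x_t$ is an embedding of $w_t$, $\sigma$ is the logistic function, and $\rho$ rounds to the nearest element of a chosen set $\mathbb P\subset\mathbb Q$ of size $2^p$.

**Notes on finite precision.** The memory is $dp$ bits. The term $Ux_t+b$ can be any function of the token. As in the lower bound of Hewitt et al., we restrict the precision of the state and leave the weights unrestricted. Our one-bit networks can be scaled so that every sigmoid saturates in their sense.

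A function of the valid prefix $w_{1:t}$ is *exposed* if it equals a fixed affine function of $h_t$. We allow complex coefficients, handling real and imaginary parts separately.

### 3.3 Generation

**Definition 3 (generation).** A model *generates* $\mathcal L[\mathcal T]$ if there is an $\epsilon>0$ such that, after every valid prefix, the continuations of probability at least $\epsilon$ are exactly the allowed ones.

This is the property that Hewitt et al. prove for their constructions. It implies their formal definition, which compares only sets of complete strings. Theorem 4 below relies on the stronger form.

## 4 Formal results

Keeping one copy of the stack for each value of $\Delta$ gives a generator with $O(rm\log k)$ one-bit units (Appendix D). In the other direction, the counting argument of Hewitt et al. gives $dp\ge m\log k$ for every vocabulary containing $\Sigma$. Our first theorem shows that this count remains tight.

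**Theorem 1.** For every $k,m$ and every vocabulary $\mathcal T$, Dyck-$(k,m)[\mathcal T]$ is generated by

- (a) a Simple RNN with $O(m)$ units of $O(\log mk)$ bits, and
- (b) a Simple RNN with $O(1)$ units of $O(m\log k)$ bits.

Part (a) has optimal memory when $k\ge m$, the usual situation in language. Part (b) has optimal memory for all $k$, but hides the stack in the precision. Our main theorem uses no precision at all.

**Theorem 2.** For every $k,m$ and every vocabulary $\mathcal T$ of reach $r$, Dyck-$(k,m)[\mathcal T]$ is generated by a Simple RNN with

$$O\Big(\big(m+L^4\min(m,rL)\big)\log k\Big)$$

one-bit units, where $L=\log(2r\lceil\log k\rceil)$.

**Note on memory.** This is the optimal $O(m\log k)$ whenever $r\le m/L^5$, and it is within a factor $O(L^4)$ of optimal for every reach. None of the bounds depends on the number of tokens. The constants are absolute, though large.

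**Lower bounds.** Number the stack slots from $0$, either from the top or from the bottom. A set $I$ of units *holds slot $\ell$* if, after every valid prefix that fills the slot, its bracket type is a function of the values in $I$. The function may be arbitrary. For an LSTM, a unit comprises a hidden value and a cell value, and the gates and cell candidate are also rounded to $\mathbb P$.

**Theorem 3.** Let the vocabulary contain every nonempty string of at most $r$ open brackets, and let $r\le\ell\le m-r$. In a Simple RNN or LSTM, under either numbering, any set $I$ holding slot $\ell$ has

$$|I|\ \ge\ \frac{r\log k}{5(p+\log r)}.$$

For $r\le m/4$, disjoint slots therefore cost $\Omega(rm\log k/(p+\log r))$ units. At fixed precision, copying the stack is thus optimal among such layouts up to a logarithmic factor. For $r=\lfloor m/4\rfloor$ and $k\ge m$, the theorem also constrains every network with the resources of Theorem 1(a): reading even one middle slot takes a constant fraction of all its units.

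Finally, define $\mathcal P_m$ over $\{\langle_0,\langle_1,\rangle_0,\rangle_1,\#\}$ as follows. Ignoring subscripts and $\#$, the brackets must be well nested with depth at most $m$. Each $\#$ must be preceded by an even number of completed pairs of the form $\langle_1\cdots\rangle_1$.

**Theorem 4.** A Simple RNN with $O(m)$ one-bit units generates $\mathcal P_m$. However, for some vocabulary $\mathcal T$, every model generating $\mathcal P_m[\mathcal T]$ through $\mathrm{softmax}(Vh+b_v)$ with $h\in\mathbb R^d$ has $d\ge2^{m/2}-2$, whatever its architecture or precision.

## 5 Stack constructions for tokens

This section gives the intuition. Full proofs are in the Appendix.

### 5.1 An extended model

Fix a numerical code $\gamma:[k]\to\mathbb Z$, which we call a *track*. Let $n_t$ be the depth after $w_{1:t}$. For $0\le\ell<n_t$, let $s_t(\ell)$ be the code of the element $\ell$ places below the top. Set $s_t(\ell)=0$ for all other integers $\ell$.

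For a live token $w$, let $v_w$ list the codes of its $j(w)$ unmatched close brackets from first to last. Let $u_w$ list those of its $a(w)$ unmatched open brackets from last to first. Both are indexed from $0$ and are zero elsewhere.

Write $(Sy)(\ell)=y(\ell-1)$. If $w$ is allowed, subtracting $v_w$ erases exactly the elements that it pops. Hence

$$s_t=S^{\Delta(w_t)}s_{t-1}+c_t,\qquad\text{where } c_t=u_{w_t}-S^{\Delta(w_t)}v_{w_t}. \tag{2}$$

The vector $c_t$ depends only on the token and is supported in $[-r,r)$.

Let $\zeta$ be a primitive $N$th root of unity. For finitely supported $y$ and $0\le f<N$, define

$$\hat y(f)=\frac1N\sum_\ell y(\ell)\zeta^{f\ell},\qquad\text{so that}\qquad\sum_f\hat y(f)\zeta^{-f\ell}=\sum_{\ell'\equiv\ell\ (\mathrm{mod}\ N)}y(\ell'). \tag{3}$$

Equation (2) becomes

$$\hat s_t(f)=\zeta^{f\Delta(w_t)}\,\hat s_{t-1}(f)+\hat c_t(f). \tag{4}$$

A model with exact complex arithmetic can therefore keep the stack in $N=m+1$ numbers, each rotated and translated by the current token.

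### 5.2 A Simple RNN stack in $O(m)$ units

A few sigmoid units can approximate each product in (4), but their errors accumulate. The stack has integer entries, so the error could be removed by rounding. Rounding takes several steps, during which the stack keeps moving.

We therefore take a snapshot and compute its error in the background, while recording the rotations applied in the meantime. We then subtract the rotated error from the current state.

### 5.3 A Simple RNN stack with one-bit units

If the binary digits of three numbers are available, one layer of AND gates exposes their product. Extracting the digits of the result takes more layers, so (4) cannot be iterated directly.

Instead, we keep an exact copy of the stack that is a few tokens out of date. A pipeline converts its top portion to Fourier digits, with a total delay of $D=O(L)$ steps. We also keep the Fourier digits of the last $D$ vectors $c_t$, which the embeddings supply. Unrolling (4) for $D$ steps expresses the current top of the stack as a sum of triple products of available numbers. No approximate quantity is ever fed back, so errors do not accumulate.

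## 6 Defining the generating distribution

Every construction ends by exposing a score for each continuation. Tokens that are not live always receive score $-1$.

**Lemma 1.** Suppose a network exposes scores that lie in $[-\frac18,\frac18]$ for allowed continuations and are at most $-\frac78$ for all others. Then it generates the language for a suitable $V$ and $b_v$.

*Proof.* Let $\nu=|\mathcal T|+1$, and take the logits to be the scores times $4\ln\nu$. Some continuation is allowed, so the softmax denominator lies in $[\nu^{-1/2},\nu^{3/2}]$. Allowed continuations then have probability at least $\nu^{-2}$, and the others at most $\nu^{-3}$. Take $\epsilon=\nu^{-2}$. ∎

## 7 Discussion and conclusion

RNNs remain memory efficient on Dyck-$(k,m)$ under tokenization, but only by sharing units among stack slots. This bears on interpretability. If a small token-level model has no group of neurons devoted to a given slot, it may still be keeping a perfect stack.

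Three questions remain open. For one-bit units and reach close to $m$, we do not know whether the factor $L^4$ can be removed. Our weights take a growing number of values, unlike those of Hewitt et al., and we do not know whether this is necessary. Finally, our languages contain every segmentation of a string. This is immaterial for fixed-length tokens, but forcing a model to emit only a tokenizer's canonical segmentation is a further constraint that we have not studied.

## A Appendix outline

Appendix B proves Theorem 1 and Appendix C proves Theorem 2, independently of each other. Appendices D and E prove Theorems 3 and 4. Throughout, the input is a valid prefix, $[\cdot]$ around a condition denotes its indicator, and norms are $\ell_\infty$ norms.

## B Proving generation with growing precision

Take $\mathbb P=\{i2^{-p}:0\le i<2^p\}$, so that rounding changes a unit by at most $2^{-p}$.

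### B.1 Products and thresholds

**Lemma 2.** Fix a constant $c$ and let $\Lambda\ge2$. Let $y_1,\dots,y_4$ be real quantities of size at most $\Lambda^c$, each exposed at time $t-1$ or a function of $w_t$. With $p=O(\log\Lambda)$, a linear combination of 16 units at time $t$ is within $\Lambda^{-c}$ of $y_1y_2y_3y_4$. Also, one unit is within $\Lambda^{-c}$ of $[y_1\ge0]$ whenever $|y_1|\ge\frac14$.

*Proof.* For $\lambda>0$,

$$\sum_{A\subseteq[4]}(-1)^{|A|}\,\sigma\Big(1+\lambda\sum_{i\in A}y_i\Big)=\lambda^4y_1y_2y_3y_4\int_{[0,1]^4}\sigma^{(4)}\Big(1+\lambda\sum_i\theta_iy_i\Big)\,d\theta .$$

The function $\sigma^{(4)}=\sigma''(1-12\sigma')$ is Lipschitz and is nonzero at $1$. Use one unit per term and divide by $\lambda^4\sigma^{(4)}(1)$. The error is $O(\lambda\Lambda^{5c}+2^{-p}\lambda^{-4})$. Choose $\lambda=\Lambda^{-O(1)}$ and then $p=O(\log\Lambda)$. For the threshold, apply $\sigma$ to a large multiple of $y_1$. ∎

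### B.2 Removing accumulated error

**Lemma 3.** Let $\Lambda=2^J\ge4$. Let $X_t\in\{0,\dots,\Lambda-1\}^N$ satisfy $X_0=\mathbf 0$ and

$$FX_t=\alpha(w_t)\odot FX_{t-1}+g(w_t),$$

where $F$ is a complex matrix with $\|F\|,\|F^{-1}\|\le\Lambda$. Suppose every product $\alpha(w_\tau)\odot\cdots\odot\alpha(w_t)$ along a valid prefix has norm at most $\Lambda$. Then for any constant $c$, $O(N)$ units of $O(\log\Lambda)$ bits expose $X_t$ to within $\Lambda^{-c}$ at all times.

*Proof.* Let $D=J+2\le\Lambda$. We keep vectors $Y,R,\Phi\in\mathbb C^N$, a clock $\kappa$, and flags $z_0,z_1$. They are updated simultaneously:

$$\begin{aligned}
Y&\leftarrow\alpha(w_t)\odot\big(Y-z_1\,\Phi\odot FR/\Lambda\big)+g(w_t),\\
R&\leftarrow z_0F^{-1}Y+2(1-z_0)R-\Lambda\,[\operatorname{Re}R\ge(\Lambda-1)/2],\\
\Phi&\leftarrow\alpha(w_t)\odot\big(z_0\mathbf 1+(1-z_0)\Phi\big),\\
\kappa&\leftarrow(\kappa+1)(1-z_1),\\
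z_0&\leftarrow1-[\kappa\le D-\tfrac32],\qquad z_1\leftarrow[\kappa\ge D-\tfrac52]-[\kappa\ge D-\tfrac32].
\end{aligned}$$

The vectors $FR$ and $F^{-1}Y$ are exposed whenever $R$ and $Y$ are. So each coordinate is a sum of $O(1)$ thresholds and monomials of degree at most four, and Lemma 2 implements the system in $O(N)$ units. At $h_0=\mathbf 0$ we have $z_0=1$ and everything else zero.

Let $\eta=\Lambda^{-C}$ for a large constant $C$. Suppose all quantities stay bounded by a fixed power of $\Lambda$ and all thresholds have margin $\frac14$; the induction below maintains both conditions. With $p=O(\log\Lambda)$, we may then regard the flags as exact and every other update as having additive error at most $\eta$. The clock is reset every $D$ steps, so it stays within $D\eta$ of $t\bmod D$. Thus $z_0=[t\equiv0]$ and $z_1=[t\equiv-1]$ modulo $D$.

Put $E_t=Y_t-FX_t$ and $\delta=5\Lambda^3\eta$. We show that $\|E_\tau\|\le\delta$ and $\|R_\tau\|\le\frac14$ at every multiple $\tau$ of $D$. This holds at $\tau=0$. Assume it at $\tau$, and let $\xi=F^{-1}E_\tau$.

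*Extracting the error.* We claim that, for $0\le i\le J$,

$$\big\|R_{\tau+1+i}-2^i\big((X_\tau\bmod2^{J-i})+\xi\big)\big\|\le(2^{i+1}-1)\eta .$$

For $i=0$, the threshold is off and $R$ receives $F^{-1}Y_\tau=X_\tau+\xi$. Given the claim for $i<J$, each coordinate of $R$ is within $\frac14$ of the integer $2^i(X_\tau\bmod2^{J-i})$. The threshold therefore returns the leading bit of this $J$-bit integer, which the update removes. This proves the claim.

At time $\tau+D-1$ we thus have $\|FR/\Lambda-E_\tau\|\le2\Lambda\eta$. The threshold is off in the next step, and $\|R_{\tau+D}\|\le2\Lambda^2\delta+4\Lambda\eta\le\frac14$.

*Subtracting the error.* Let $\Pi=\alpha(w_{\tau+1})\odot\cdots\odot\alpha(w_{\tau+D-1})$. An error introduced into $Y$ or $\Phi$ is amplified by at most $\Lambda$ over these steps. So at time $\tau+D-1$,

$$\|\Phi-\Pi\|\le\Lambda^2\eta,\qquad\|E-\Pi\odot E_\tau\|\le\Lambda^2\eta .$$

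It follows that

$$\|E-\Phi\odot FR/\Lambda\|\le\Lambda^2\eta+2\Lambda^2\eta+\Lambda^2\eta(\delta+2\Lambda\eta)\le4\Lambda^2\eta .$$

Hence $\|E_{\tau+D}\|\le4\Lambda^3\eta+\eta\le\delta$, which completes the induction.

Between multiples of $D$, $\|E_t\|\le\Lambda\delta+\Lambda^2\eta\le6\Lambda^4\eta$. So $F^{-1}Y_t$ is always within $6\Lambda^5\eta\le\Lambda^{-c}$ of $X_t$. ∎

### B.3 Completing the proof of Theorem 1

**Part (a).** Use the three tracks $\gamma(i)=1,\ i,\ i^2$, with stack vectors $s^{(0)},s^{(1)},s^{(2)}$. Let $F$ be the transform (3) with $N=m+1$. By (4), Lemma 3 applies to each track with $\Lambda=O(mk^2)$.

Give $\omega$ the score $-s_t^{(0)}(0)$. With $v_w$ taken on the track $\gamma(i)=i$, give a live token $w$ the score

$$-\sum_{0\le\ell<j(w)}\Big(s_t^{(2)}(\ell)-2v_w(\ell)s_t^{(1)}(\ell)+v_w(\ell)^2\Big)-s_t^{(0)}(m-\pi(w)).$$

Each summand equals $(s^{(1)}_t(\ell)-v_w(\ell))^2$, and $s_t^{(0)}(m-\pi(w))=[n_t+\pi(w)>m]$. By (1), allowed continuations score $0$ and all others score at most $-1$. The absolute values of the coefficients sum to $O(mk)$, so Lemma 3 exposes every score to within $\frac18$. Apply Lemma 1.

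**Part (b).** Use $\gamma(i)=i$ and $q=32k$. Define

$$X_t=\sum_\ell s_t(\ell)q^{m-1-\ell},\qquad H_t=q^{n_t}-1 .$$

By (2), these integers obey affine recurrences with multipliers $q^{-\Delta}$ and $q^{\Delta}$. Products of consecutive multipliers are at most $q^m$. So Lemma 3 applies to each with $N=1$, $F=1$ and $\Lambda=O(q^m)$. Squaring the recurrence for $X_t$ and using Lemma 2 also exposes $X_t^2$, to within any fixed inverse power of $\Lambda$.

Give $\omega$ the score $-H_t$. With $X^w=\sum_\ell v_w(\ell)q^{m-1-\ell}$, give a live token the score

$$-\Big(\frac{X_t-X^w}{q^{m-j(w)}}\Big)^2-q^{\pi(w)-m-1}(H_t+1).$$

The fraction is an integer plus a number in $[0,\frac1{31}]$, and the integer vanishes exactly when the close brackets match. The second term has size at most $1/q$ if $n_t+\pi(w)\le m$, and at least $1$ otherwise. Allowed continuations therefore score in $[-\frac1{32},0]$, and all others score below $-\frac{29}{32}$. Expose the scores to within $\frac1{32}$ and apply Lemma 1. ∎

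## C Proving generation with one-bit units

### C.1 Basic operations

With $\mathbb P=\{0,1\}$, each unit is a threshold gate. Only finitely many inputs occur, so we can shift and scale its weights until the sigmoid saturates.

We treat $w_t$ as the empty string for $t\le0$, so that $n_t=0$ and $s_t=c_t=0$ there. This gives each unit below a fixed intended value at time $0$. Replacing the units whose value is $1$ by their complements makes $h_0=\mathbf 0$.

We use three operations. They may be applied recursively, with correctness following by induction on $t$. Let $y$ be real and exposed at time $t-1$, and let $g$ be any real function of tokens.

1. **Gated threshold.** One unit computes $[y+g(w_t)\ge0]$ times any number of bits, each exposed at time $t-1$ or a function of $w_t$. To do so, subtract a large multiple of each bit's complement from the input. In particular, one unit computes an AND of such bits.
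2. **Lookup.** If $y+g(w_t)$ takes at most $R$ values, then $R$ units expose *every* function of it at time $t$. Use one threshold per value; differences of consecutive thresholds indicate the values. In particular, $R$ units delay such a quantity by one step.
3. **Product.** For complex $|z|\le1$, let $z^\circ$ round the real and imaginary parts down to the form $-1+\sum_{\beta=1}^B2^{1-\beta}z_\beta$ with $z_\beta\in\{0,1\}$. We call these $2B$ bits the *digits* of $z$. Then $|z-z^\circ|\le\eta:=2^{2-B}$. Suppose the digits of up to three such numbers are exposed at time $t-1$ or are functions of $w_t$. By multiplying out, $(2B+1)^3$ AND units expose the product of the rounded numbers, and $(2B+1)^2$ suffice for two factors. For $\eta\le1$, the error is at most $(1+\eta)^3-1\le7\eta$.

### C.2 Parameters

Choose $K=\lceil\log k\rceil$ tracks with values $\pm1$ that together determine the bracket type. Let $B$ be the least positive integer with $2^B\ge1120(B+6)^2r^2K$, so that $B=O(L)$. Set

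$$D=B+5,\qquad G=\min(m,Dr),\qquad N=5G .$$

Then $r\le G$, and $|n_t-n_{t-i}|\le G$ for $0\le i\le D$. Also $|\hat c_t(f)|\le2r/N\le1$, and

$$7(D+1)N\eta\le\frac1{8rK}. \tag{5}$$

We describe the network for one track.

### C.3 Depths and recent tokens

Since $n_t=n_{t-1}+\Delta(w_t)$, lookups expose every function of each of $n_t,n_{t-1},n_{t-2},n_{t-3}$ with $O(m)$ units. Likewise,

$$n_t-n_{t-i}=(n_{t-1}-n_{t-i})+\Delta(w_t),$$

so $O(DN)$ units expose every function of $n_t-n_{t-i}$ for each $1\le i\le D$.

The digits of $\hat c_t(f)$ are functions of $w_t$. We store them for $D$ steps, using $O(DNB)$ units.

### C.4 An exact, delayed stack

Let $M_\tau(i)=s_\tau(n_\tau-i)$ be the stack indexed from the bottom. It vanishes outside $i\in[m]$. By (2),

$$M_\tau(i)=M_{\tau-1}(i)+c_\tau(n_\tau-i). \tag{6}$$

We follow the token read at time $\tau$ through a pipeline. Each stage has its own units, so a new token can enter at every step.

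**Time $\tau+1$.** With $O(NB^2)$ units, expose the products $\hat c_\tau(f)^\circ\,(\zeta^{-fn_\tau})^\circ$. For each $i$, their combination with coefficients $\zeta^{fi}$ is then exposed too. By (3) and (5), it is within $\frac18$ of

$$\sum_{\ell\equiv n_\tau-i\ (\mathrm{mod}\ N)}c_\tau(\ell).$$

**Time $\tau+2$.** If $-r\le n_\tau-i<r$, this sum equals $c_\tau(n_\tau-i)\in\{-2,\dots,2\}$, because $N\ge2r$. Otherwise $c_\tau(n_\tau-i)=0$. For each $i\in[m]$, test whether the real part of the approximation is $\ge\frac12$, $\ge\frac32$, $\le-\frac12$ and $\le-\frac32$. Gate all four tests by $[-r\le n_\tau-i<r]$. These units expose $c_\tau(n_\tau-i)$ exactly.

**Time $\tau+3$.** Both terms on the right of (6) were exposed at time $\tau+2$. A lookup exposes $M_\tau(i)\in\{-1,0,1\}$.

**Time $\tau+4$.** Two gated thresholds per $i$ expose the top portion of the stack,

$$M'_\tau(i)=M_\tau(i)\,[n_\tau-i<2G].$$

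The last three stages use $O(m)$ units in total.

**Times $\tau+5$ to $\tau+4+B$.** Define

$$A_\tau(f)=\frac1N\sum_iM'_\tau(i)\zeta^{-fi}.$$

The support of $M'_\tau$ lies in $2G\le N$ consecutive positions. So $|A_\tau(f)|\le1$, and the sum of $M'_\tau$ over each residue class modulo $N$ lies in $\{-1,0,1\}$. These $N$ sums determine $A_\tau$ linearly. Delaying them keeps $A_\tau$ exposed for $B$ steps, with $O(NB)$ units.

At time $\tau+4+\beta$, compute digit $\beta$ of the real part as

$$z_\beta=\Big[\operatorname{Re}A_\tau(f)\ge-1+\sum_{\beta'<\beta}2^{1-\beta'}z_{\beta'}+2^{1-\beta}\Big],$$

and copy the earlier digits forward. Do the same for the imaginary part. This takes $O(NB^2)$ units, and all digits of $A_\tau$ are exposed at time $\tau+4+B=\tau+D-1$.

### C.5 The current top of the stack

**Lemma 4.** With $O(NDB^3)$ further units, $s_t(\ell)$ is exposed at time $t$ to within $1/(8rK)$, for all $0\le\ell<r$.

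*Proof.* Let $s'_\tau(\ell)=s_\tau(\ell)[\ell<2G]$, which equals $M'_\tau(n_\tau-\ell)$. Define

$$y_t=S^{\,n_t-n_{t-D}}s'_{t-D}+\sum_{i=0}^{D-1}S^{\,n_t-n_{t-i}}c_{t-i}.$$

With $s_{t-D}$ in place of $s'_{t-D}$, the right side would equal $s_t$, by (2). The discarded entries start at positions at least $2G$ and move by at most $G$. Hence $y_t(\ell)=s_t(\ell)$ for $0\le\ell<r$.

Moreover, $y_t$ is supported in $[-2G,3G)$, an interval of length $N$. So (3) gives

$$s_t(\ell)=\sum_f\hat y_t(f)\zeta^{-f\ell}\qquad(0\le\ell<r). \tag{7}$$

The transform of $s'_\tau$ is $\zeta^{fn_\tau}A_\tau(f)$. Therefore

$$\hat y_t(f)=\hat c_t(f)+\zeta^{f\Delta(w_t)}\,\zeta^{fn_{t-1}}A_{t-D}(f)+\sum_{i=1}^{D-1}\zeta^{f\Delta(w_t)}\,\zeta^{f(n_{t-1}-n_{t-i})}\,\hat c_{t-i}(f).$$

This is a sum of $D+1$ products, each with at most three factors of modulus at most $1$. The digits of $\hat c_t(f)$ and $\zeta^{f\Delta(w_t)}$ are functions of $w_t$. The digits of all other factors are exposed at time $t-1$, by §C.3 and §C.4.

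Apply the product operation to every term, for every $f$. The right side of (7) is then exposed with error at most $7(D+1)N\eta$. Take real parts and use (5). ∎

### C.6 Completing the proof of Theorem 2

Give $\omega$ the score $-[n_t>0]$. Give a live token $w$ the score

$$\sum_{\text{tracks}}\ \sum_{0\le\ell<j(w)}\big(v_w(\ell)s_t(\ell)-1\big)\ -\ [n_t+\pi(w)>m].$$

Each summand is $0$ if the codes agree, $-2$ if they differ, and $-1$ if the slot is empty. By (1), allowed continuations score $0$ and all others score at most $-1$.

Functions of $n_t$ are exposed exactly. There are at most $rK$ summands, so Lemma 4 exposes each score to within $\frac18$. Lemma 1 now applies.

Each track uses $O(m+NDB^3)=O(m+L^4\min(m,rL))$ units, and there are $K$ tracks. ∎

## D Proving the lower bound for stack slots

Fix reals $g_1,\dots,g_r$ and a monotone map $\varphi:\mathbb R\to\mathbb P$. As $\theta$ increases, each coordinate of

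$$\big(\varphi(\theta+g_1),\dots,\varphi(\theta+g_r)\big) \tag{8}$$

changes at most $2^p-1$ times. So this vector takes at most $r2^p$ values.

For each string $z$ of $r$ open brackets, we specify $r$ valid prefixes that put the $r$ symbols of $z$ in slot $\ell$, one each. All have depth at most $\ell+r\le m$.

**Numbering from the top.** Read $z$ and then $\ell-r$ copies of $\langle_1$. Finish with the single token $\langle_1^{\,a}$, for $a=1,\dots,r$. The state before the last token depends only on $z$, and the last token depends only on $a$.

**Numbering from the bottom.** Read $\ell+1-a$ copies of $\langle_1$, for $a=1,\dots,r$. Finish with the single token $z$. The state before the last token depends only on $a$, and the last token depends only on $z$.

In both cases, every preactivation in the last step has the form $\theta(z)+g_a$. The $r$ final values of a Simple RNN unit thus form a vector of type (8).

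The $r$ final values of an LSTM unit are determined by four such vectors, for the three gates and the candidate, together with the previous cell values. The latter are a single element of $\mathbb P$ in the first case, and are independent of $z$ in the second.

So in either architecture, each unit shows at most $(r2^p)^5$ patterns as $z$ varies. If $I$ holds slot $\ell$, the patterns of its units determine $z$. Hence $(r2^p)^{5|I|}\ge k^r$, which is Theorem 3. ∎

**The copying construction.** For comparison, take two gated thresholds for each $\pm1$ track, slot $\ell$ and shift $\Delta\in[-r,r]$, exposing

$$[\Delta(w_t)=\Delta]\cdot\big(s_{t-1}(\ell-\Delta)+c_t(\ell)\big).$$

By (2), their sum over $\Delta$ is $s_t(\ell)$. With the depth lookup and the scores of §C.6, this gives a generator with disjoint slots and $O(rm\log k)$ one-bit units.

## E Proving the exponential separation

**Upper bound.** Store an occupancy bit $o(\ell)$ and a subscript bit $e(\ell)$ for each slot, numbered from the top. As in Hewitt et al., each new bit is the sum of two gated units. One is active on a push and copies the slot above, or the input for slot $0$. The other is active on a pop and copies the slot below, or $0$ for the last slot.

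Let $P_t$ be the parity of the number of completed pairs $\langle_1\cdots\rangle_1$. With $a_t=e_{t-1}(0)\,[w_t={\rangle_1}]$, we have

$$P_t=P_{t-1}+a_t-2P_{t-1}a_t,$$

which three AND units expose. Give open brackets the score $-o(m-1)$, close brackets $o(0)-1$, the symbol $\#$ the score $-P$, and $\omega$ the score $-o(0)$. Lemma 1 gives a generator with $O(m)$ units.

**Lower bound.** We use the following theorem of Forster (2002). If $H\in\{\pm1\}^{n\times n}$, then every real matrix with nonzero entries and sign pattern $H$ has rank at least $n/\|H\|_2$, where $\|H\|_2$ is the spectral norm.

Let $\mathcal T$ contain the single symbols and the tokens $w_y={\rangle_{y_1}}\cdots{\rangle_{y_m}}\#$ for $y\in\{0,1\}^m$. For $x\in\{0,1\}^m$, let $h(x)$ be the model's vector after reading $\langle_{x_m},\dots,\langle_{x_1}$, and let $Z(x)$ be its softmax denominator. The token $w_y$ is allowed there exactly when $x\cdot y$ is even.

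Suppose the model generates $\mathcal P_m[\mathcal T]$ with threshold $\epsilon$. Only finitely many pairs $(x,y)$ are involved, so we may decrease $\epsilon$ slightly to make all their comparisons strict. The matrix

$$Q_{x,y}=V_{w_y}h(x)+(b_v)_{w_y}-\ln\big(\epsilon Z(x)\big)$$

then has sign pattern $H_{x,y}=(-1)^{x\cdot y}$ and rank at most $d+2$. Since $HH^\top=2^mI$, Forster's theorem gives $d+2\ge2^{m/2}$. This proves Theorem 4. ∎
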